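# On Polyak–Łojasiewicz Functions and Entropic Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak–Łojasiewicz (PL) condition is the standard explanation for the fast convergence of gradient descent without convexity. Recent work shows that it also controls Langevin dynamics in the zero-temperature limit, but leaves open whether it makes sampling tractable at a given temperature. We settle this question with matching upper and lower bounds. For PL functions on $\mathbb R^d$ with condition number $2\le\kappa\le e^d$, the worst-case relaxation time of Langevin dynamics is $(\Theta(\kappa))^{d/2}$, and the number of gradient queries necessary and sufficient for sampling is $(\Theta(\kappa\log\kappa))^{d/4}$. For $\kappa\le2$, both quantities are $\exp(\Theta((\kappa-1)^2d))$ up to constant factors. They are therefore polynomial in $d$ exactly when $\kappa=1+O(\sqrt{\log d/d})$. For functions with a Lipschitz Hessian, we also locate, up to a constant factor, the temperature below which fast relaxation returns. The analysis builds on the Schrödinger-operator view of noisy gradient dynamics. A PL function has no energy barrier, but its free energy can have one, with $1/d$ as the semiclassical parameter.

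## 1 Introduction

Optimization and sampling are two basic computational tasks in statistical machine learning. Strong convexity makes both of them easy. In optimization, much less suffices. If $f$ has an $L$-Lipschitz gradient and satisfies the *PL condition*
$$\|\nabla f(x)\|^2\ge 2\mu\,(f(x)-f^\star),\tag{1.1}$$
then gradient descent converges linearly, at a rate that depends only on $\kappa=L/\mu$ [Pol63, KNS16].

The corresponding sampling problem is to draw from the Gibbs measure $\nu_s\propto e^{-2f/s}$. This is the stationary law of
$$dX=-\nabla f(X)\,dt+\sqrt s\,dW.\tag{1.2}$$
Shi, Su and Jordan [SSJ20] use (1.2) as a model of stochastic gradient descent with learning rate $s$. They identify its convergence rate $\lambda_s$ with the spectral gap of a Schrödinger operator. The rate is at least $\mu$ for a $\mu$-strongly convex function. For a Morse function with several local minima it is of order $e^{-2H_f/s}$, where $H_f$ is the *Morse saddle barrier*.

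A PL function can be nonconvex, but it has no saddle points and no spurious minima. One might therefore expect it to behave like a strongly convex function. As $s\to0$ it does: Chewi and Stromme [CS24] prove that the rescaled log-Sobolev constant of $\nu_s$ converges to the PL constant of $f$. This raises the question studied here.

> *Does the PL condition make sampling tractable at a given temperature? If not, how much does it help?*

### 1.1 Overview of contributions

1. **The relaxation time.** The worst-case value of $\mu/\lambda_s$ is $(\Theta(\kappa))^{d/2}$ for large $\kappa$, and $\exp(\Theta((\kappa-1)^2d))$ for $\kappa$ near one. In particular, the limit theorem of [CS24] has no uniform version that loses only a factor polynomial in $d$ and $\kappa$.

2. **The query complexity.** For every fixed $\kappa>1$, every sampling algorithm needs exponentially many queries in $d$. For large $\kappa$, the complexity is $(\Theta(\kappa\log\kappa))^{d/4}$. The algorithm attaining this bound costs roughly the square root of the $\kappa^{d/2}$ required by Gaussian rejection sampling. The lower bound shows that even the logarithm is necessary.

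3. **The critical temperature.** If the Hessian is $\rho$-Lipschitz, then $\lambda_s\ge\mu/5$ for $s\le\mu^3/(324\rho^2d)$, with no dependence on $L$. Above a constant multiple of this temperature, sampling is exponentially hard.

We use two ideas from [SSJ20]. The first is that positivity of the Schrödinger potential confines slow behavior to a ball. This gives the upper bounds near $\kappa=1$ and, after preconditioning, at low temperature. The second is that a saddle barrier determines the exponent of the rate. We apply it to a free energy in place of $f$ to design the hard instances.

### 1.2 Related work

The closest positive results concern low temperatures. Besides [CS24], Gong, He and Shen [GHS25] prove low-temperature Poincaré inequalities under a local PL condition. Chen and Sridharan [ChS25] derive a Poincaré inequality from the convergence of gradient flow. Their bound holds at inverse temperature $\Omega(d)$ and involves a local Poincaré constant. Theorem 3 shows that this linear dependence on $d$ is necessary, both for isoperimetry and for efficient sampling by any method.

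On the negative side, Bandeira, Maillard, Nickl and Wang [BMNW23] show that free-energy barriers can make local Markov chains exponentially slow on unimodal targets. The entropic mechanism is thus known, although their results give neither query lower bounds nor the dependence on $\kappa$. Talwar [Tal19] gives computational separations between sampling and optimization.

Exponential query lower bounds are known for perturbed Gaussian mixtures [GLR18], for smooth potentials with a bounded second moment [HZ25], and for smooth potentials on a torus [OSH+26]. We borrow from this literature the device of hiding mass in a random region. Those constructions hide a separate well, which (1.1) forbids. Under (1.1) the hidden region must be joined to the minimizer by a descending path, and this constraint produces the exponent $d/4$.

Finally, query complexity under strong log-concavity or a log-Sobolev inequality is studied in [ZS26, Ope26]. In our oracle model, strongly convex functions with $\kappa=2$ can be sampled with $d^{o(1)}$ queries [Ope26]. By Theorem 2, PL functions with $\kappa=1.01$ need $e^{\Omega(d)}$.

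### 1.3 Organization

Section 2 sets up the problem and collects tools. Section 3 states the main theorems, and Section 4 explains the fourth root. Sections 5 and 6 prove the upper and lower bounds. Section 7 lists remaining questions. Four elementary lemmas are proved in the appendix.

## 2 Preliminaries

Throughout, $d\ge3$ and $r=\|x\|$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Matrices and higher derivatives carry the operator norm. We write $\gamma$ for the standard Gaussian measure.

**Definition 2.1 (PL class).** The class $\mathcal F(d,\kappa)$ consists of the functions $f:\mathbb R^d\to[0,\infty)$ that vanish exactly at the origin, have a $1$-Lipschitz gradient, and satisfy $\|\nabla f\|^2\ge2f/\kappa$.

Write $\nu=e^{-f}/Z$ for the Gibbs density and
$$\lambda(f)=\inf_\varphi\frac{\int\|\nabla\varphi\|^2d\nu}{\operatorname{Var}_\nu\varphi}$$
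for its spectral gap. The reciprocal $1/\lambda(f)$ is the Poincaré constant.

This normalization covers all temperatures. If $f$ is $L$-smooth, satisfies (1.1), and has a unique minimizer $x^\star$, then
$$\tilde f(x)=\tfrac2s\Big(f\big(x^\star+\sqrt{s/2L}\,x\big)-f^\star\Big)\in\mathcal F(d,L/\mu),\qquad\lambda_s=L\lambda(\tilde f).\tag{2.1}$$
In particular, it suffices to construct hard instances with $L/\mu\le\kappa$ and then rescale.

**Definition 2.2.** The *worst-case relaxation time*, in units of $1/\mu$, is
$$\mathcal T(d,\kappa)=\sup_{f\in\mathcal F(d,\kappa)}\frac1{\kappa\lambda(f)}.$$
The *query complexity* $\mathcal Q(d,\kappa)$ is the least $N\ge1$ with the following property. Some randomized algorithm, making at most $N$ adaptive queries to $(f,\nabla f)$, outputs a point whose law is within total variation distance $1/10$ of $\nu$, for every $f\in\mathcal F(d,\kappa)$.

Both quantities are nondecreasing in $\kappa$. Quadratic functions show that $\mathcal T\ge1$.

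The first lemma is the classical length estimate for gradient flow; see [KNS16].

**Lemma 2.3.** Let $g\ge0$ vanish exactly at the origin, have a locally Lipschitz gradient, and satisfy $\|\nabla g\|^2\ge2g/\kappa$. The gradient-flow curve $(x_t)$ from any point $x$, parametrized by arclength, ends at the origin and satisfies
$$g(x)\ge g(x_t)+\frac{t^2}{2\kappa}.$$
Consequently $g(x)\ge r^2/2\kappa$ and $\|\nabla g(x)\|\ge r/\kappa$.

For $f\in\mathcal F(d,\kappa)$, the ground-state transformation in [SSJ20] identifies $\lambda(f)$ with the first positive eigenvalue of
$$-\Delta+\tfrac14\|\nabla f\|^2-\tfrac12\Delta f.$$
The potential of this operator is the case $v=\nabla f/2$ of
$$V_v=\langle v,\nabla f\rangle-\operatorname{div}v-\|v\|^2 .$$
The next lemma is a version of the localization argument in [Vil09, BBCG08, SSJ20].

**Lemma 2.4.** Suppose that $e^{-f}$ is integrable, that $\nabla f$ and the vector field $v$ are locally Lipschitz, and that $V_v$ is bounded below. Then
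$$\int V_v\,\varphi^2d\nu\le\int\|\nabla\varphi\|^2d\nu\tag{2.2}$$
for all bounded Lipschitz $\varphi$. Suppose also that $V_v\ge k_1-k_2\mathbf 1_B$, where $k_1,k_2>0$ and $\nu$ conditioned on the ball $B$ has Poincaré constant at most $P$. Then $1/\lambda(f)\le(1+k_2P)/k_1$.

The last two lemmas are standard tools for upper and lower bounds on $\mathcal Q$.

**Lemma 2.5 (Resampling).** Let $q$ be a probability density with $\nu\le Dq$ on a set of $\nu$-measure at least $19/20$. Draw $N\ge20D$ independent points from $q$, and select one with probability proportional to $e^{-f}/q$. Its law is within total variation distance $1/10$ of $\nu$.

**Lemma 2.6 (Hiding).** Let $f_0\in\mathcal F(d,\kappa)$, and let $f_u\in\mathcal F(d,\kappa)$ and $\Gamma_u\subset\mathbb R^d$ depend on a random index $u$. Suppose that

- $(f_u,\nabla f_u)=(f_0,\nabla f_0)$ outside $\Gamma_u$;
- the Gibbs measure of $f_u$ gives $\Gamma_u$ mass at least $1/2$;
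- $\mathbb P(x\in\Gamma_u)\le p$ for every $x$.

Then $\mathcal Q(d,\kappa)\ge1/(5p)$.

We also use the following published results.

**(F1)** A density $e^{-V}$ on a convex set, with $V$ $\alpha$-strongly convex, has Poincaré constant at most $1/\alpha$. Also, $\mathrm{KL}(\nu\|\gamma)\le\frac12\int\|\nabla\log(d\nu/d\gamma)\|^2d\nu$ [BGL14].

**(F2)** Let $V$ be $1$-strongly convex and let $H$ be $\Lambda$-Lipschitz on $\mathbb R^d$. The probability measure proportional to $e^{-V-H}$ is the image of $\gamma$ under a map with Lipschitz constant $e^{\Lambda^2/2+2\Lambda}$ [BP24]. Its Poincaré constant is therefore at most $e^{\Lambda^2+4\Lambda}$.

**(F3)** Let $\omega$ be uniform on the unit sphere, let $u$ be a unit vector, and let $0<\theta\le1$. Then (see [Bal97])
$$\mathbb P(\langle\omega,u\rangle\ge\theta)\le e^{-d\theta^2/2},\qquad(c\theta)^d\le\mathbb P(\|\omega-u\|\le\theta)\le(C\theta)^{d-1}.$$
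A ball of radius $b\sqrt d$ has volume between $(cb)^d$ and $(Cb)^d$.

## 3 Main Results

### 3.1 The relaxation time

**Theorem 1.**

(a) If $1\le\kappa\le2$, then $\;c\,e^{c(\kappa-1)^2d}\le\mathcal T(d,\kappa)\le C\,e^{C(\kappa-1)^2d}$.

(b) If $2\le\kappa\le e^d$, then $\;(c\kappa)^{d/2}\le\mathcal T(d,\kappa)\le(C\kappa)^{d/2}$.

The log-Sobolev constant dominates the Poincaré constant, so the lower bounds apply to it too. The hard instances in (a) are infinitely differentiable, quadratic near the minimizer, and satisfy $\langle x,\nabla f(x)\rangle\ge c\|x\|^2$. Adding these assumptions therefore does not remove the exponential dependence on $d$.

### 3.2 The query complexity

**Theorem 2.**

(a) If $1\le\kappa\le2$, then $\;c\,e^{c(\kappa-1)^2d}\le\mathcal Q(d,\kappa)\le C\,e^{C(\kappa-1)^2d}$.

(b) If $2\le\kappa\le e^d$, then $\;(c\kappa\log\kappa)^{d/4}\le\mathcal Q(d,\kappa)\le(C\kappa\log\kappa)^{d/4}$.

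Combining the two parts (a) with monotonicity in $\kappa$ gives the boundary of tractability.

**Corollary 3.1.** For a sequence $\kappa_d\ge1$, the following are equivalent: $\mathcal T(d,\kappa_d)$ is polynomially bounded in $d$; $\mathcal Q(d,\kappa_d)$ is polynomially bounded in $d$; and $\kappa_d=1+O(\sqrt{\log d/d})$.

### 3.3 The critical temperature

By (2.1), lowering the temperature does not help in the worst case over smooth PL functions. A bound on the third derivative breaks this scale invariance.

**Theorem 3.** Consider $C^2$ functions that satisfy (1.1), have a unique minimizer, and have a $\rho$-Lipschitz Hessian, where $\rho>0$.

(a) If $s\le\mu^3/(324\rho^2d)$, every such function has $\lambda_s\ge\mu/5$.

(b) If $s\ge C\mu^3/(\rho^2d)$, some such function with $L\le2\mu$ has $\lambda_s\le C\mu e^{-cd}$. The query complexity of sampling $\nu_s$ over all such functions with $L\le2\mu$ is at least $ce^{cd}$.

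If $s$ is read as a learning rate, the effect is opposite to that of an energy barrier. A large learning rate helps the dynamics cross energy barriers, but it can also create entropic ones.

### 3.4 A one-dimensional example

This subsection and Section 4 are for intuition and are not used in the proofs.

Let $f(x)=\frac12r^2\alpha(x_1/r)$ for a positive function $\alpha$. Euler's identity $\langle x,\nabla f\rangle=2f$ gives $\|\nabla f\|^2\ge2f\min\alpha$, so $f$ is PL. Integrating out the radius shows that $t=x_1/r$ has density proportional to
$$(1-t^2)^{-3/2}e^{-dU(t)},\qquad U(t)=\tfrac12\log\frac{\alpha(t)}{1-t^2}.$$
Up to the fixed prefactor, this is the Gibbs measure of the free energy $U$ at learning rate $2/d$.

Suppose $\alpha$ is of order one near $t=0$ and equals $1/\kappa$ for $|t|\ge1/2$. Then $U$ has wells on both sides of the origin, with barrier $H_U=\frac12\log\kappa+O(1)$. The rate $e^{-2H_U/s}$ of [SSJ20], evaluated at $s=2/d$, predicts Theorem 1(b).

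When $\kappa=1+\varepsilon$, there is room to make $U$ concave, with curvature of order one, on an interval of length of order $\varepsilon$. This produces a barrier of order $\varepsilon^2$, as in Theorem 1(a).

## 4 Why a Fourth Root?

Ignore factors $C^d$, and suppose that the Gibbs measure is roughly uniform on a sublevel set of volume $V$. The relevant levels are at most of order $d\log\kappa$. By Lemma 2.3, the set lies in a known ball of volume $V_0=(\kappa\log\kappa)^{d/2}$.

One can find the mass by guessing random points in this ball, at cost $V_0/V$. The PL condition offers a second method. Sublevel sets are connected, so one can explore them outward from the minimizer, one unit cube at a time, at cost $V$. The better method costs
$$\min\{V,\,V_0/V\}\le\sqrt{V_0}=(\kappa\log\kappa)^{d/4}.$$

A hard instance must defeat both methods. Ours has many narrow valleys that run from the minimizer up to a level of order $d\log\kappa$, widening as they climb. At the end of one valley, in a random direction, a thin cone holds at least half of the mass.

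## 5 Proof of the Upper Bounds

### 5.1 Condition number near one

Let $f\in\mathcal F(d,1+\varepsilon)$ with $\varepsilon\le1$. The function $h=r^2/2-f$ is convex because $\nabla f$ is $1$-Lipschitz. By smoothness and Lemma 2.3, $0\le h\le\varepsilon r^2/2$. If $e$ is the direction of $\nabla h(x)$, convexity gives $r\|\nabla h(x)\|\le h(x+re)\le2\varepsilon r^2$. Hence
$$\|\nabla h(x)\|\le2\varepsilon r.\tag{5.1}$$
Let $B$ be the ball of radius $4\sqrt d$ about the origin. By Lemma 2.3, the Schrödinger potential satisfies, almost everywhere,
$$\tfrac14\|\nabla f\|^2-\tfrac12\Delta f\ \ge\ \frac{r^2}{16}-\frac d2\ \ge\ \frac d2-d\,\mathbf 1_B.\tag{5.2}$$

*Proof of the upper bound in Theorem 1(a).* By (5.1), $h$ is $\Lambda$-Lipschitz on $B$, with $\Lambda=8\varepsilon\sqrt d$. Extend $-h|_B$ to a $\Lambda$-Lipschitz function $H$ on $\mathbb R^d$. Apply (F2) with $V=r^2/2+n\operatorname{dist}(x,B)^2$ and let $n\to\infty$. This shows that $\nu$ conditioned on $B$ has Poincaré constant at most
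$$P=e^{\Lambda^2+4\Lambda}\le e^{128\varepsilon^2d+4}.$$
Lemma 2.4 and (5.2) give $1/\lambda(f)\le2/d+2P$. ∎

*Proof of the upper bound in Theorem 2(a).* Taking $\varphi=1$ in (2.2) and using (5.2) gives $\int r^2d\nu\le8d$. By (F1) and (5.1), $\mathrm{KL}(\nu\|\gamma)\le16\varepsilon^2d$.

The negative part of $\log(d\nu/d\gamma)$ has $\nu$-mean at most $1/e$. Markov's inequality therefore shows that
$$\frac{d\nu}{d\gamma}\le\exp\big(20(16\varepsilon^2d+1)\big)$$
on a set of $\nu$-measure at least $19/20$. Apply Lemma 2.5 with $q=\gamma$. ∎

### 5.2 Relaxation for large condition number

We combine the Gaussian decomposition used by the proximal sampler [LST21] with a path argument in the spirit of [HKS89].

*Proof of the upper bound in Theorem 1(b).* For $z\in\mathbb R^d$, define
$$m(z)=\int e^{-f(y)-\|y-z\|^2}dy,\qquad\nu_z(y)=\frac{e^{-f(y)-\|y-z\|^2}}{m(z)}.$$
Then $\nu$ is the mixture of the $\nu_z$ with mixing density $m(z)/(Z\pi^{d/2})$. The potential of each $\nu_z$ is $1$-strongly convex and $3$-smooth.

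Fix a bounded Lipschitz $\varphi$ and put $\bar\varphi(z)=\int\varphi\,d\nu_z$. By (F1) and the law of total variance,
$$\operatorname{Var}_\nu\varphi\le\int\|\nabla\varphi\|^2d\nu+\frac1{Z\pi^{d/2}}\int m(z)\big(\bar\varphi(z)-\bar\varphi(0)\big)^2dz.\tag{5.3}$$
Moreover $\nabla\bar\varphi(z)=2\operatorname{Cov}_{\nu_z}(\varphi(y),y)$. Applying (F1) to $\varphi$ and to linear functions gives
$$\|\nabla\bar\varphi(z)\|^2\le4\int\|\nabla\varphi\|^2d\nu_z.\tag{5.4}$$

Let $g(z)=\min_y\{f(y)+\|y-z\|^2\}$. The minimizer $p=p(z)$ is Lipschitz in $z$, and $\nabla g(z)=2(z-p)=\nabla f(p)$. Thus
$$g(z)=f(p)+\tfrac14\|\nabla f(p)\|^2\le\kappa\|\nabla g(z)\|^2.$$
So Lemma 2.3 applies to $g$ with $2\kappa$ in place of $\kappa$. Strong convexity and smoothness also give
$$(2\pi/3)^{d/2}e^{-g}\le m\le(2\pi)^{d/2}e^{-g}.$$
Along the gradient-flow curve $(z_t)$ of $g$ from $z$ to the origin, it follows that
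$$m(z)\le3^{d/2}e^{-t^2/4\kappa}\,m(z_t).\tag{5.5}$$

Apply Cauchy–Schwarz along this curve with weight $e^{-t^2/8\kappa}$, and then use (5.4) and (5.5):
$$\begin{aligned}
m(z)\big(\bar\varphi(z)-\bar\varphi(0)\big)^2&\le\sqrt{2\pi\kappa}\int e^{t^2/8\kappa}\,m(z)\,\|\nabla\bar\varphi(z_t)\|^2dt\\
&\le4\sqrt{2\pi\kappa}\;3^{d/2}\iint e^{-t^2/8\kappa-\|y-z_t\|^2}\,\|\nabla\varphi(y)\|^2e^{-f(y)}\,dy\,dt .
\end{aligned}$$
Since $\|z-y\|\le t+\|y-z_t\|$, we have
$$\frac{t^2}{16\kappa}+\|y-z_t\|^2\ge\frac{\|z-y\|^2}{17\kappa}.$$
The remaining factor $e^{-t^2/16\kappa}$ has integral at most $2\sqrt{\pi\kappa}$ in $t$. The integral in $z$ is $(17\pi\kappa)^{d/2}$. Substituting in (5.3) yields
$$1/\lambda(f)\le1+36\kappa(51\kappa)^{d/2}.\qquad∎$$

### 5.3 A sampler for large condition number

*Proof of the upper bound in Theorem 2(b).* Put $E=d\log(2\kappa)+8$. Since $r^2/2\kappa\le f\le r^2/2$,
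$$\nu(f>E)\le\frac{e^{-E/2}}Z\int e^{-f/2}\,dx\le e^{-E/2}(2\kappa)^{d/2}=e^{-4}<\frac1{20}.$$
The ball $B$ of radius $\sqrt{2\kappa E}$ about the origin contains $\{f\le E\}$. Its volume is at most $(C\kappa\log\kappa)^{d/2}$.

**Exploration.** Tile $\mathbb R^d$ by closed unit cubes centered at the integer points. Call two cubes adjacent if they intersect. A query at the center of a cube $Q$ gives the first-order Taylor approximation $l_Q$, which satisfies $|f-l_Q|\le d/8$ on $Q$. Define the *key* of $Q$ to be $\min_Ql_Q$.

Start by querying the cube at the origin. Then repeat the following step $M=\lceil(\kappa\log\kappa)^{d/4}\rceil$ times: choose a queried, unexpanded cube of smallest key, and *expand* it by querying all adjacent cubes. This uses at most $3^dM$ queries. Let $A$ be the union of the expanded cubes, and let $\tau$ be their largest key.

We first claim that
$$f\ge\tau-d/8\quad\text{outside }A.\tag{5.6}$$
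Suppose $f(x)<\tau-d/8$. Every cube meeting the gradient-flow curve from $x$ to the origin has key less than $\tau$. These cubes form a connected family containing the initial cube. When a cube of key $\tau$ was chosen, every queried cube of smaller key had already been expanded. By induction along adjacencies, the whole family had been expanded. Hence $x\in A$.

Next, each expanded cube contains a point $y$ with $f(y)\le\tau+d/8$. On at least half of the cube $y+[-\frac12,\frac12]^d$ we have $\langle\nabla f(y),x-y\rangle\le0$, and there $f(x)\le\tau+d/4$. Each point lies in at most $3^d$ of these $M$ sets. Therefore
$$Z\ge\tfrac12\,3^{-d}M\,e^{-\tau-d/4}.\tag{5.7}$$

**Resampling.** Let $q_1$ be the density on $A$ proportional to $e^{-l_Q}$ on each expanded cube $Q$. Let $q_2$ be uniform on $B$, and put $q=(q_1+q_2)/2$. This density is known without further queries.

On $A$ we have $\nu\le e^{d/4}q_1$. On $B\setminus A$, (5.6) and (5.7) give
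$$\frac\nu{q_2}\le\frac{C^d\operatorname{vol}(B)}M\le(C\kappa\log\kappa)^{d/4}.$$
Thus $\nu\le(C\kappa\log\kappa)^{d/4}q$ on $B$. Lemma 2.5 completes the proof. ∎

### 5.4 Low temperature

The potential in (5.2) involves $\Delta f$, which can be as large as $Ld$. To remove the dependence on $L$, we replace the field $\nabla f/2$ by a regularized Newton step.

*Proof of Theorem 3(a).* Rescale as in (2.1), with $\mu$ in place of $L$. The Lipschitz constant of the Hessian becomes $\rho\sqrt{s/2\mu^3}$. We may therefore assume that $\mu=1$, $s=2$ and $\rho^2d\le1/648$, with the minimum $f(0)=0$.

Lemma 2.3 gives $H:=\nabla^2f(0)\succeq I$. Hence $f$ is $\frac12$-strongly convex on the ball $B$ of radius $1/(2\rho)$ about the origin, and (F1) gives $P=2$. Define
$$A(x)=H+(1+\rho r)I,\qquad v(x)=A(x)^{-1}\nabla f(x).$$
Then $A\succeq2I$ and $\nabla^2f\preceq A$. Consequently $\langle v,\nabla f\rangle\ge2\|v\|^2$, and
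$$\operatorname{div}v=\operatorname{tr}(A^{-1}\nabla^2f)-\rho\,\langle x/r,A^{-1}v\rangle\le d+\tfrac\rho2\|v\|.$$
It follows that $V_v\ge\frac12\|v\|^2-2d$ almost everywhere.

We claim that $\|v\|\ge1/(9\rho)$ outside $B$. This is clear if $\|v\|>r/2$. Otherwise, let $\bar H$ be the average Hessian on the segment from $x$ to $x-v$. Then $\nabla f(x-v)=(A-\bar H)v$, and
$$\|A-\bar H\|\le1+\tfrac52\rho r\le\tfrac92\rho r.$$
Lemma 2.3 gives $\|\nabla f(x-v)\|\ge\|x-v\|\ge r/2$, which proves the claim.

Outside $B$ we thus have $\frac12\|v\|^2\ge1/(162\rho^2)\ge4d$. Hence $V_v\ge2d-4d\,\mathbf 1_B$, and Lemma 2.4 gives $1/\lambda(f)\le(1+8d)/(2d)\le5$. ∎

## 6 Constructing the Entropic Barriers

Fix a smooth nonincreasing function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,\frac12]$ and zero on $[1,\infty)$.

### 6.1 A barrier close to the Gaussian

*Proof of the lower bounds in Theorems 1(a) and 2(a).* Fix a smooth function $\psi$ such that
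$$\psi=0\text{ on }(-\infty,1],\qquad0\le\psi''\le2,\qquad\psi''=0\text{ on }[6,\infty),\qquad\psi(5)\ge15.$$
Such a function exists because $(5-1)^2>15$. For a unit vector $u$ and $0<\varepsilon\le1/30$, write $t=\langle x,u\rangle$ and set
$$f_u=\frac{r^2}2-h_u,\qquad h_u(x)=\big(1-\chi(r^2/d)\big)\,\varepsilon^2r^2\,\psi\Big(\frac t{\varepsilon r}\Big).$$
This is a smooth function. Outside the cone $\Gamma_u=\{t>\varepsilon r\}$, its value and gradient agree with those of $f_0=r^2/2$.

**The condition number.** Let $H(t,q)=q^2\psi(z)$ with $z=t/q$. Then
$$H_t=q\psi',\qquad H_q=2q\psi-t\psi',$$
$$H_{tt}=\psi'',\qquad H_{tq}=\psi'-z\psi'',\qquad H_{qq}=2\psi-2z\psi'+z^2\psi''.$$
Since $\psi$ is affine on $[6,\infty)$, the three second derivatives are bounded. Also $|H|\le Cq|t|$, $|H_t|\le Cq$ and $|H_q|\le C|t|$. The cutoff $1-\chi(r^2/d)$ has $k$th derivative $O(r^{-k})$ for $k\le3$. Substituting $q=\varepsilon r$ gives
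$$0\le h_u\le C\varepsilon r^2,\qquad\|\nabla h_u\|\le C\varepsilon r,\qquad\big\|\nabla^2h_u-(1-\chi)\psi''\,uu^\top\big\|\le C\varepsilon.$$
Because $0\le\psi''\le2$, for small $\varepsilon$ we obtain
$$\|\nabla^2f_u\|\le1+C\varepsilon,\qquad\|\nabla f_u\|^2\ge(1-C\varepsilon)^2r^2\ge2(1-C\varepsilon)^2f_u,$$
and $f_u>0$ away from the origin. Taking $\varepsilon=c(\kappa-1)$ makes the condition number at most $\kappa$.

If $\varepsilon^2d$ is bounded by an absolute constant, the claims follow from $\mathcal T,\mathcal Q\ge1$. We may therefore assume that it exceeds a large absolute constant.

**The mass of the cone.** Write $x=tu+y$ with $y\perp u$. Consider the event
$$d\le\|y\|^2\le1.01d,\qquad t\ge5.1\,\varepsilon\sqrt d.$$
Under $\gamma$ the two conditions are independent. The first has probability at least $c$. The second has probability at least $ce^{-14\varepsilon^2d}$, since $5.1^2/2<14$. On this event $r^2\ge d$ and $t\ge5\varepsilon r$, so $h_u\ge15\varepsilon^2d$. Therefore
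$$\int_{\Gamma_u}e^{h_u}d\gamma\ge ce^{\varepsilon^2d}\ge1.\tag{6.1}$$
The integral over the complement is at most one, so $\Gamma_u$ has Gibbs mass at least $1/2$. Take $u$ uniform on the sphere. By (F3) and Lemma 2.6,
$$\mathcal Q(d,\kappa)\ge\tfrac15e^{\varepsilon^2d/2}.$$

**The spectral gap.** Let $\varphi=\min\{1,(2t/(\varepsilon r)-1)_+\}$. It vanishes on $\{t\le0\}$ and equals one on $\Gamma_u$. By (6.1), for every real $b$,
$$\int(\varphi-b)^2e^{h_u}d\gamma\ge\tfrac12b^2+(1-b)^2\ge\tfrac13.$$
Its gradient has norm at most $2/(\varepsilon r)$ and is supported on $\{\varepsilon/2\le t/r\le\varepsilon\}$, where $h_u=0$. Radius and direction are independent under $\gamma$, and $\int r^{-2}d\gamma=1/(d-2)$. Hence
$$\int\|\nabla\varphi\|^2e^{h_u}d\gamma\le\frac{4e^{-\varepsilon^2d/8}}{\varepsilon^2(d-2)}\le12e^{-\varepsilon^2d/8}.$$
Thus $\lambda(f_u)\le36e^{-\varepsilon^2d/8}$. ∎

*Proof of Theorem 3(b).* Use the same construction with $\varepsilon$ a small absolute constant. Then $f_u$ has a PL constant $\mu_0\in[\frac12,1]$ and is $2\mu_0$-smooth. The function $H(t,\varepsilon r)$ is homogeneous of degree two, and its $k$th derivative is $O(r^{2-k})$ for $k\le3$, uniformly in $d$. Since $h_u$ vanishes for $r^2\le d/2$, we get $\|\nabla^3f_u\|\le C/\sqrt d$.

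The function $x\mapsto\frac s2f_u\big(x\sqrt{2\mu/(\mu_0s)}\big)$ is $\mu$-PL and $2\mu$-smooth. Its Hessian has Lipschitz constant at most $C\sqrt{\mu^3/(sd)}$, which is at most $\rho$ by hypothesis. The two bounds just proved apply to it by scaling. For bounded $d$, the claims follow by adjusting constants. ∎

### 6.2 A barrier of height $\frac12\log\kappa$

*Proof of the lower bound in Theorem 1(b).* For $K\ge1$, let
$$f(x)=\tfrac12r^2\alpha(x_1/r),\qquad\alpha(t)=1/K+\chi(2|t|).$$
Its gradient has an absolute Lipschitz constant $C_0$. Euler's identity gives $\|\nabla f\|^2\ge4f^2/r^2\ge2f/K$. Take $K=\kappa/C_0$. If this is less than one, the claim follows from $\mathcal T\ge1$.

Let $\varphi$ be $4x_1/r$ truncated to $[-1,1]$. It has mean zero by symmetry. On $\{|x_1|\ge r/2\}$ we have $\varphi^2=1$ and $\alpha=1/K$. On the support of $\nabla\varphi$ we have $\alpha\ge1$. By (F3),
$$\int\varphi^2e^{-f}dx\ge c^d(2\pi K)^{d/2},\qquad\int\|\nabla\varphi\|^2e^{-f}dx\le16\int r^{-2}e^{-r^2/2}dx\le16(2\pi)^{d/2}.$$
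Hence $\mathcal T(d,\kappa)\ge(cK)^{d/2}/(16K)$. Since $K\le Ce^d$, this is at least $(c\kappa)^{d/2}$. ∎

### 6.3 A cone hidden at the end of a valley

*Proof of the lower bound in Theorem 2(b).* Since $\mathcal Q\ge1$, we may assume that $\kappa$ exceeds a large absolute constant. We construct a function $F$ and take $f(x)=dF(x/\sqrt d)$, which has the same smoothness and PL constants. In the coordinates of $F$, the unnormalized Gibbs measure is
$$m(A)=d^{d/2}\int_Ae^{-dF}dx.$$

**Step 1: Parameters.** Let $R=c\sqrt\kappa$, and let $K$ be a large absolute constant chosen in Step 5. Put
$$a=\tfrac14\log R,\qquad\ell=\frac R{\sqrt a},\qquad\theta=K\sqrt{a/\ell},$$
$$w(r)=\theta^{-1}e^{r/\ell-a},\qquad r_0=3a^{3/2}w(0).$$
The valleys will have length $a\ell$, and $w$ governs their width. Up to powers of $a$ and $K$, we have $\theta\asymp R^{-1/2}$ and $w(0)\asymp R^{1/4}$. Thus, for $R$ sufficiently large in terms of $K$,
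$$5\le a\le\ell,\qquad\theta\le\tfrac14,\qquad w(0)\ge1,\qquad\sqrt a\le r_0\le\ell,$$
and
$$\sqrt a\,w(r)\le\frac\ell2\ \text{ for }r\le(a+1)\ell,\qquad\sqrt a\,w(r)\le\frac ra\ \text{ for }r_0\le r\le(a+1)\ell.\tag{6.2}$$
The last inequality holds at both endpoints, and hence between them by convexity of $w$. Since $R\le e^d$, fixed powers of $R$ and $d$ can be absorbed into factors $C^d$. The constants in Steps 2–5 do not depend on $K$.

**Step 2: The construction.** Let $e_1,\dots,e_J$ be a maximal $5/a$-separated set of unit vectors. By (F3), $(ca)^d\le J\le(Ca)^d$. Put $z_j=a\ell e_j$. Let $n_j(x)$ be $x$ minus its projection onto the segment $[0,z_j]$. Then $\nabla\|n_j\|^2=2n_j$, and $n_j$ is $1$-Lipschitz.

Let $\sigma(y)=1-(1-y)_+^2$, so that $\min\{y,1\}\le\sigma(y)\le2y$ for $y\ge0$. Define
$$S_j(x)=\sigma\Big(\frac{\|n_j(x)\|^2}{a\,w(r)^2}\Big)\ \text{ if }\|n_j(x)\|<\ell,\qquad S_j(x)=1\ \text{ otherwise}.$$
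By (6.2), $S_j$ already equals one when $\|n_j\|\ge\ell/2$, so the two definitions fit together. The $j$th valley is $U_j=\{S_j<1\}$.

Suppose that $x\in U_j$ with $r\ge r_0$, or that $\|x-z_j\|<\ell$. Then $\|x/r-e_j\|\le2/a$. This follows from (6.2) and the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\max\{\|x\|,\|y\|\}$. These regions are therefore disjoint for different $j$.

Choose $i$ uniformly from $\{1,\dots,J\}$, and then choose a unit vector $u$ uniformly from the cap $\{\langle u,e_i\rangle\ge3/4\}$. Write $x=z_i+\delta\omega$, with $\delta\ge0$ and $\|\omega\|=1$. Define
$$\beta(x)=\chi(\delta/\ell)\,\chi(\|\omega-u\|/\theta),\qquad\Gamma=\{0<\delta<\ell,\ \|\omega-u\|<\theta\},$$
with $\beta(z_i)=0$. Finally, set
$$S=\big(1-\chi(r/2r_0)\big)\,(1-\beta)\prod_{j=1}^JS_j,\qquad G=\frac rR+3\sqrt a\,S,\qquad F=\frac{G^2}2.$$
Let $F_0$ be the same function with $\beta$ replaced by zero. The function $S$ vanishes for $r\le r_0$ and equals one for $r\ge(a+1)\ell$. Near any point with $r>r_0$, at most one factor $S_j$ is nonconstant. Steps 3 and 4 apply to both $F$ and $F_0$.

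**Step 3: Smoothness.** We show that, almost everywhere,
$$\|\nabla S\|\le C/\sqrt a,\qquad\|\nabla^2S\|\le C/a.\tag{6.3}$$
The radial cutoff satisfies these bounds because $r_0\ge\sqrt a$.

On $U_j\cap\{r\ge r_0\}$, the function $y=\|n_j\|^2/(aw^2)$ is less than one, and
$$\|\nabla y\|\le\frac{2\|n_j\|}{aw^2}+\frac{2y}\ell,\qquad\|\nabla^2y\|\le C\Big(\frac1{aw^2}+\frac1{\sqrt a\,w\ell}+\frac1{\ell^2}+\frac1{\ell r}\Big).$$
Since $w\ge1$, $\ell\ge a$ and $r\ge1$, the factor $S_j$ satisfies (6.3) for $r\ge r_0$.

It remains to treat $S_i\beta$ on $\{0<\delta<\ell\}$. There $w\ge1/(e\theta)$ and $\|n_i\|\le\delta$, so
$$S_i\le\min\Big\{1,\frac{C\theta^2\delta^2}a\Big\},\qquad\|\nabla S_i\|\le\frac{C\theta^2\delta}a,\qquad\|\nabla^k\beta\|\le\frac C{(\theta\delta)^k}\quad(k=1,2).$$
The product rule gives (6.3) for $S_i\beta$. It also shows that $S_i\beta$ is continuously differentiable at $z_i$, with zero value and gradient. In particular, $(F,\nabla F)=(F_0,\nabla F_0)$ outside $\Gamma$.

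For $r\le r_0$ we have $F=r^2/2R^2$. Elsewhere, $\nabla^2F=\nabla G\nabla G^\top+G\nabla^2G$. Here $G/(Rr)\le C$, and $G\le5\sqrt a$ wherever $S$ is nonconstant. By (6.3), $\nabla F$ is $C$-Lipschitz.

**Step 4: The PL condition.** At each $x\notin\{0,z_i\}$ we find a vector $v$ such that
$$\|v\|\le2,\qquad\partial_vr\ge\tfrac12,\qquad\partial_vS\ge0.\tag{6.4}$$
For the last property, it suffices that each factor of $S$ has nonnegative derivative along $v$. The radial cutoff does whenever $\partial_vr\ge0$. Also $\nabla\beta=0$ outside $\Gamma$, and $\nabla S_j=0$ outside $U_j$.

- If $x\in\Gamma$, take $v=\omega$. Since $\langle\omega,e_i\rangle\ge1/2$, we have $n_i=\delta\omega$ and $\langle v,x\rangle\ge a\ell/2+\delta\ge r/2$. Moreover $\partial_v\beta\le0$, and $\partial_v\log(\|n_i\|^2/w^2)\ge2/\delta-2/\ell\ge0$.

- If $x\in U_j\setminus\Gamma$ and $r\ge r_0$, take $v=e_j+2n_j/\ell$. Then $\|v\|\le2$. We have $\langle e_j,x\rangle\ge r/2$, $\langle n_j,x\rangle\ge0$ and $\langle n_j,e_j\rangle\ge0$. Hence $\partial_vr\ge1/2$ and $\partial_v\|n_j\|^2\ge4\|n_j\|^2/\ell$. Since $\partial_v\log w^2\le4/\ell$, it follows that $\partial_vS_j\ge0$.

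- In all other cases, take $v=x/r$.

By (6.4), $\|\nabla G\|\ge1/(4R)$. Thus $\|\nabla F\|^2\ge2F/(16R^2)$, and by continuity this holds everywhere. The function $F$ vanishes only at the origin. Its condition number is at most $CR^2\le\kappa$, if the constant in $R=c\sqrt\kappa$ is small enough.

**Step 5: The cone holds half of the mass.** Put $\Theta=e^{-a/2}/\theta$, which is at least $w(0)\ge1$. We bound the mass outside $\Gamma$ by the total mass of $F_0$, split into three regions.

First, $r_0=3a^{3/2}e^{-a/2}\Theta\le C\Theta$. So the ball $\{r\le2r_0\}$ has mass at most $(C\Theta)^d$.

Second, outside this ball and outside all the valleys, $F_0\ge r^2/2R^2+9a/2$. Since $R=e^{4a}$, this region has mass at most $(2\pi)^{d/2}R^de^{-9ad/2}\le C^d$.

Third, on $U_j\cap\{r\ge2r_0\}$ we have
$$F_0\ge\frac{r^2}{2R^2}+\frac{3\sqrt a\,r}R\cdot\frac{\|n_j\|^2}{aw^2},\qquad\|n_j\|^2<aw^2.$$
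Set $\hat w=w$ for $r\ge a\ell/2$, and $\hat w=\sqrt a\,w$ otherwise. In both ranges,
$$F_0\ge\frac{r^2}{2R^2}+\frac{\|n_j\|^2}{\hat w^2}-1.\tag{6.5}$$
Completing the square gives
$$w(r)\,e^{-r^2/2R^2}=\Theta\,e^{-(r-a\ell)^2/2R^2}.$$
For $r<a\ell/2$ the last exponential is at most $e^{-a/8}\le C/\sqrt a$. Hence $\hat w(r)\le C\Theta e^{r^2/2R^2}$ in both ranges.

Divide the valley into the shells $k\le r^2/2R^2<k+1$, for integers $0\le k\le a$. On the $k$th shell, $\hat w\le b_k:=C\Theta e^k$. For every $b\ge1$, integrating along the segment and over its two ends gives
$$d^{d/2}\int e^{-d\|n_j\|^2/b^2}dx=(\pi b^2)^{d/2}+a\ell\sqrt d\,(\pi b^2)^{(d-1)/2}\le(Cb)^d.$$
By (6.5), the $k$th shell has mass at most $e^{d-dk}(Cb_k)^d\le(C\Theta)^d$. Summing over shells and valleys, and adding the first two regions, we get
$$m(\Gamma^c)\le(Ca\Theta)^d.\tag{6.6}$$

On the subset $\{0<\delta\le\ell/2,\ \|\omega-u\|\le\theta/2\}$ of $\Gamma$, we have $S=0$ and $F=r^2/2R^2\le a/2+1$. By (F3),
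$$m(\Gamma)\ge\big(c\,\theta\ell\,e^{-a/2}\big)^d=(cK^2a\Theta)^d.\tag{6.7}$$
Fix $K$ so that the right side of (6.7) exceeds that of (6.6). Then $\Gamma$ has Gibbs mass at least $1/2$.

**Step 6: The cone is hard to find.** A fixed point lies within distance $\ell$ of at most one $z_j$. The cap from which $u$ is drawn has measure at least $c^d$. By (F3),
$$\mathbb P(x\in\Gamma)\le\frac{C^d\theta^{d-1}}J\le\Big(\frac{C\theta}a\Big)^d=\Big(\frac{CK}{(R^2a)^{1/4}}\Big)^d.$$
Since $R^2a\ge c\kappa\log\kappa$, Lemma 2.6 gives $\mathcal Q(d,\kappa)\ge(c\kappa\log\kappa)^{d/4}$. ∎

## 7 Discussion

The PL condition does not by itself make sampling tractable. For large $\kappa$, it saves roughly a square root over rejection sampling, and the relaxation time of Langevin dynamics does not share this saving. The favorable low-temperature behavior holds in the worst case only for $s$ up to order $\mu^3/(\rho^2d)$.

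Several questions remain. Our bounds match up to absolute constants in the base or the exponent, and we have not determined the exact exponential growth rate in $d$ for a given $\kappa$. The assumption $\kappa\le e^d$ absorbs polynomial factors in $\kappa$, so the exact powers in fixed dimension need a finer analysis. We have also fixed the accuracy at $1/10$. Finally, it would be useful to find conditions on statistical models, weaker than convexity, that exclude barriers in the free energy.

## Appendix A: Technical Details for Section 2

### A.1 Proof of Lemma 2.3

Away from the origin, the unit-speed flow satisfies
$$\frac d{dt}\sqrt{2g(x_t)}=-\frac{\|\nabla g(x_t)\|}{\sqrt{2g(x_t)}}\le-\kappa^{-1/2}.$$
The maximal curve therefore has finite length. Its endpoint is a critical point, and hence the origin. Integration gives $\sqrt{2g(x)}\ge\sqrt{2g(x_t)}+t/\sqrt\kappa$, and squaring proves the first claim. The total length is at least $r$, so $g\ge r^2/2\kappa$. The gradient bound then follows from the PL condition. ∎

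### A.2 Proof of Lemma 2.4

For compactly supported $\varphi$, integration by parts gives
$$0\le\int\|\nabla\varphi-\varphi v\|^2d\nu=\int\|\nabla\varphi\|^2d\nu-\int V_v\,\varphi^2d\nu.$$
Cutoffs and Fatou's lemma extend (2.2) to bounded Lipschitz functions. Now subtract from $\varphi$ its conditional mean on $B$. Then
$$k_1\operatorname{Var}_\nu\varphi\le k_1\int\varphi^2d\nu\le\int\|\nabla\varphi\|^2d\nu+k_2\int_B\varphi^2d\nu\le(1+k_2P)\int\|\nabla\varphi\|^2d\nu.\qquad∎$$

### A.3 Proof of Lemma 2.5

Let $Y_1,\dots,Y_N$ be the draws. Put $w=\nu/q$ on $\{q>0\}$, so that $\mathbb E\,w(Y_i)\le1$. At a point $y$ with $\nu(y)\le Dq(y)$, Jensen's inequality shows that the output density is
$$Nq(y)\,\mathbb E\,\frac{w(y)}{w(y)+\sum_{i\ge2}w(Y_i)}\ \ge\ \nu(y)\,\frac N{D+N}.$$
The total variation distance is therefore at most $1/20+D/N\le1/10$. ∎

### A.4 Proof of Lemma 2.6

Run a correct $N$-query algorithm on $f_0$, with randomness independent of $u$. With probability at least $1-(N+1)p$, neither its queries nor its output lie in $\Gamma_u$. On this event, the run on $f_u$ with the same randomness is identical, so its output misses $\Gamma_u$. Correctness requires that output to lie in $\Gamma_u$ with probability at least $1/2-1/10$. Hence $2/5\le(N+1)p\le2Np$. ∎
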